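# The Exact Hardness of Expected Outcomes and Almost-Sure Termination under Angelic and Demonic Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaminski and Katoen proved that almost-sure termination and exact expected outcomes of probabilistic programs are $\Pi^0_2$-complete, and they left the case of non-deterministic programs open. We classify these problems for all nine combinations of absent, binary and countable angelic and demonic choice, under deterministic history-dependent schedulers. With angelic choice and at most binary demonic choice, almost-sure termination is $\Sigma^1_1$-complete. With angelic choice and countable demonic choice, it is complete for the complements of the $\Sigma^1_1$-inductive sets, whereas enforcing an exact expected outcome is $\Sigma^1_2$-complete. Comparing the game value with a rational remains arithmetical exactly when demonic choice is at most binary. In all nine cases, positive almost-sure termination is many-one equivalent to the failure of almost-sure termination in the class with the two kinds of choice exchanged.

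## 1 Introduction

A probabilistic program often contains choices that are not made by a coin. A *demonic* choice is made by an adversary. An *angelic* choice is made by a controller that works towards the specification. Such a program terminates almost surely if the angel has a scheduler that achieves termination with probability one against every scheduler of the demon [5]. It terminates *positively* almost surely if the angel can likewise achieve a finite expected runtime.

For programs without either kind of choice, Kaminski and Katoen [1] proved that almost-sure termination ($\mathcal{AST}$) is $\Pi^0_2$-complete, and so is equality of an expected outcome with a given rational ($\mathcal{EXP}$). Strict lower bounds on the expected outcome ($\mathcal{LEXP}$) are recursively enumerable, and strict upper bounds ($\mathcal{UEXP}$) are $\Sigma^0_2$-complete. Their paper closes by raising the same questions for non-deterministic programs.

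Positive almost-sure termination ($\mathcal{PAST}$) was later shown to be $\Sigma^0_2$-complete [2, 3]. The closest work to ours is by Majumdar and Sathiyanarayana [4], who add binary demonic choice. They show that $\mathcal{AST}$ stays $\Pi^0_2$-complete, while $\mathcal{PAST}$ becomes $\Pi^1_1$-complete. Without probabilities, termination under countable demonic choice is $\Pi^1_1$-complete [6, 7]. Chatterjee et al. [5] study algorithms for affine programs with both kinds of choice. We know of no earlier recursion-theoretic classification that covers angelic choice.

This paper gives such a classification. Let $a,d\in\{1,2,\omega\}$ be the number of alternatives that the angel and the demon may have at a choice, so that $1$ means no choice. The problems $\mathcal{LEXP}$, $\mathcal{UEXP}$ and $\mathcal{EXP}$ now refer to the value of a game. Exact expected outcomes also have a second reading, which we call $\mathcal{ENF}$: can the angel make the expected outcome exactly $q$, whatever the demon does? For finite games this question was studied by Chen et al. [8].

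For deterministic history-dependent schedulers, we prove that each problem is many-one complete for the class shown below.

| | $a=1,\ d\le2$ | $a\ge2,\ d\le2$ | $a=1,\ d=\omega$ | $a\ge2,\ d=\omega$ |
|---|---|---|---|---|
| $\mathcal{LEXP}$ | $\Sigma^0_1$ | $\Sigma^0_1$ | $\Pi^1_1$ | $\Pi^1_1$ |
| $\mathcal{UEXP}$ | $\Sigma^0_2$ | $\Sigma^0_2$ | $\Sigma^1_1$ | $\Sigma^1_1$ |
| $\mathcal{EXP}$ | $\Pi^0_2$ | $\Pi^0_2$ | $\mathrm D(\Pi^1_1)$ | $\mathrm D(\Pi^1_1)$ |
| $\mathcal{ENF}$ | $\Pi^0_2$ | $\Sigma^1_1$ | $\Pi^1_1$ | $\Sigma^1_2$ |
| $\mathcal{AST}$ | $\Pi^0_2$ | $\Sigma^1_1$ | $\Pi^1_1$ | $\mathrm{coIND}$ |

| | $d=1,\ a\le2$ | $d\ge2,\ a\le2$ | $d=1,\ a=\omega$ | $d\ge2,\ a=\omega$ |
|---|---|---|---|---|
| $\mathcal{PAST}$ | $\Sigma^0_2$ | $\Pi^1_1$ | $\Sigma^1_1$ | $\mathrm{IND}$ |

Here $\mathrm D(\Pi^1_1)$ consists of the differences of two $\Pi^1_1$ sets, and $\mathrm{IND}$ consists of the $\Sigma^1_1$-inductive sets. The results of [1] are the case $a=d=1$, and the results of [4] quoted above are the case $a=1$, $d=2$.

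The classification has three main consequences.

1. Binary angelic choice alone takes almost-sure termination out of the arithmetical hierarchy, although deciding whether the termination *value* is one remains in $\Pi^0_2$.
2. Almost-sure termination and exact expected outcomes, which are equally hard in [1], come apart. For $a\ge2$ and $d=\omega$, the problem $\mathcal{AST}$ lies in $\Delta^1_2$ but $\mathcal{ENF}$ does not.
3. The duality between $\mathcal{AST}$ and $\mathcal{PAST}$, which seems to be lost in [4], holds in every case once the two players are exchanged.

Most of our lower bounds come from one family of infinite games, which builds on ideas of Harel [9] and Solovay (see [10, Section 7C]). For the upper bounds, counting quantifiers gives only $\Sigma^1_2$ when both players are present. We improve on this with fixed-point descriptions of $\mathcal{AST}$ and $\mathcal{PAST}$ (Lemmas 5 and 7).

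## 2 Preliminaries

We use the lightface arithmetical and analytical hierarchies [10, 11]. Completeness refers to many-one reductions. Finite objects are identified with numbers, and sets with their characteristic sequences. We write $g{\restriction}k$ for the first $k$ values of a sequence $g$.

The classes $\Sigma^1_1$ and $\Pi^1_1$ are closed under number quantifiers. We need two further standard facts.

* **(N)** Every $\Sigma^1_1$ relation of $n\in\mathbb N$ and $Y\in2^{\mathbb N}$ has the form $\exists g\in\mathbb N^{\mathbb N}\ \forall k\colon C(n,Y{\restriction}k,g{\restriction}k)$ with $C$ decidable. The same holds without $Y$.
* **(K)** If $\psi$ is $\Sigma^0_1$, possibly with function parameters, then so are $\exists g\in\mathbb N^{\mathbb N}\colon\psi$ and $\forall g\in2^{\mathbb N}\colon\psi$. The dual statements hold for $\Pi^0_1$.

Fact (K) follows from the finite use of oracles and König's lemma.

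**Definition 1 (Inductive Sets).** For a monotone operator $\Phi\colon2^{\mathbb N}\to2^{\mathbb N}$, let $\mu\Phi$ and $\nu\Phi$ be its least and greatest fixed points. The complexity of $\Phi$ is that of the relation $n\in\Phi(X)$. The class $\mathrm{IND}$ consists of the sets that are reducible to $\mu\Phi$ for some monotone $\Sigma^1_1$ operator $\Phi$. The class $\mathrm{coIND}$ consists of their complements.

By passing to dual operators, $\mathrm{coIND}$ consists of the sets reducible to $\nu\Psi$ for a monotone $\Pi^1_1$ operator $\Psi$. The Knaster–Tarski theorem gives
$$n\in\mu\Phi\iff\forall X\colon\big(\Phi(X)\subseteq X\Rightarrow n\in X\big).\tag{1}$$
In particular, $\mu\Phi\in\Pi^1_1$ whenever $\Phi$ is arithmetical.

**Definition 2 (The Classes $\Gamma(b,c)$).** For $b,c\in\{1,2,\omega\}$ put
$$\Gamma(b,c)=\begin{cases}\Pi^0_2&\text{if } b=1,\ c\le2,\\ \Sigma^1_1&\text{if } b\ge2,\ c\le2,\\ \Pi^1_1&\text{if } b=1,\ c=\omega,\\ \mathrm{coIND}&\text{if } b\ge2,\ c=\omega.\end{cases}$$

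These four classes can be handled together by means of games.

**Definition 3 (Scoring Games).** A *scoring game of type $(b,c)$* is given by a decidable predicate $G$. On input $n$ it is played for infinitely many rounds. In each round, *Blocker* picks a natural number $y<c$, and then *Scorer* picks a natural number $x<b$. The round *scores* if $G(n,u)$ holds, where $u$ is the sequence of all moves so far. Scorer wins if infinitely many rounds score. Otherwise Blocker wins.

The second case in the next proof is Harel's recurrence argument [9]. The fourth is a version of one direction of Solovay's theorem that $\Sigma^0_2$ games define exactly the $\Sigma^1_1$-inductive sets [10].

**Lemma 1.** *For every $A\in\Gamma(b,c)$ there is a scoring game of type $(b,c)$ in which Scorer has a winning strategy on each input $n\in A$, and Blocker has one on each input $n\notin A$.*

**Proof.** Surplus moves can be treated like the move $0$, so four types suffice.

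*Type $(1,1)$.* Write $n\in A$ as $\forall i\,\exists j\colon C(n,i,j)$ with $C$ decidable. Starting from $(i,j)=(0,0)$, each round tests $C(n,i,j)$. On success the round scores and the pair becomes $(i+1,0)$. Otherwise the pair becomes $(i,j+1)$. Infinitely many rounds score iff $n\in A$.

*Type $(2,1)$.* Write $n\in A$ as $\exists g\,\forall k\colon C(n,g{\restriction}k)$. Read Scorer's moves as blocks $1^{g(0)}0\,1^{g(1)}0\cdots$. A round scores if it completes a block, say the $k$-th, and $C(n,g{\restriction}j)$ holds for all $j\le k$. Scorer wins exactly by spelling out a witness $g$.

*Type $(1,\omega)$.* Write $n\notin A$ as $\exists g\,\forall k\colon C(n,g{\restriction}k)$. Blocker plays the values of $g$. A round scores if $C$ fails on some prefix played so far. Blocker wins exactly by playing a witness.

*Type $(2,\omega)$.* Let $n\in A\iff r(n)\notin\mu\Phi$, where $r$ is computable and $\Phi$ is monotone and $\Sigma^1_1$. By (N), write
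$$m\in\Phi(Y)\iff\exists g\,\forall k\colon C(m,Y{\restriction}k,g{\restriction}k).$$
The game runs in phases. Each phase has a *subject* $m$, and the first subject is $r(n)$. In round $j=0,1,\dots$ of a phase, Blocker's move codes a pair $(Y(j),g(j))\in\{0,1\}\times\mathbb N$. The rules are as follows.

* If $C(m,Y{\restriction}k,g{\restriction}k)$ fails for some $k\le j+1$, then this round and all later rounds score.
* Otherwise, if $Y(j)=1$ and Scorer answers $1$, then the round scores and a new phase with subject $j$ begins.
* No other round scores.

Suppose $r(n)\notin\mu\Phi$. Scorer answers $1$ exactly when $Y(j)=1$ and $j\notin\mu\Phi$, so every subject lies outside $\mu\Phi$. An endless phase without a failure of $C$ would produce $Y\subseteq\mu\Phi$ with $m\in\Phi(Y)\subseteq\mu\Phi$. This is impossible, so Scorer wins.

Suppose $r(n)\in\mu\Phi$. The set $\mu\Phi$ is the union of the ordinal stages $\Phi^\xi=\Phi(\bigcup_{\zeta<\xi}\Phi^\zeta)$. For a subject $m$, Blocker takes the least $\xi$ with $m\in\Phi^\xi$ and plays $Y=\bigcup_{\zeta<\xi}\Phi^\zeta$ together with a witness $g$. Then $C$ never fails, and each new subject has a smaller stage. Hence only finitely many rounds score. ∎

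## 3 Probabilistic Programs with Angelic and Demonic Choice

We extend the language of [1] by four constructs.

**Definition 4 (Syntax).** Programs are generated by
$$\begin{aligned}P::={}&v:=e\ \mid\ P;P\ \mid\ \{P\}\,[p]\,\{P\}\ \mid\ \texttt{while}\,(b)\,\{P\}\\ \mid{}&\ \{P\}\,\Diamond\,\{P\}\ \mid\ v:=\Diamond\mathbb N\ \mid\ \{P\}\,\Box\,\{P\}\ \mid\ v:=\Box\mathbb N .\end{aligned}$$
Variables hold non-negative rationals, $p\in[0,1]$ is rational, and $e$ and $b$ are the usual computable arithmetical and Boolean expressions. The symbol $\Diamond$ marks angelic choice and $\Box$ marks demonic choice. A choice is either between two programs or among all natural numbers.

The class $\mathsf{Prog}_{a,d}$ permits no angelic choice if $a=1$, only binary angelic choice if $a=2$, and both forms if $a=\omega$. The index $d$ restricts demonic choice in the same way.

We also use `skip`, `if`, and `exit`, which terminates the program immediately. They can be eliminated with flag variables. This preserves outcomes and changes runtimes by at most a constant factor.

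**Definition 5 (Games and Semantics).** A *game* has a countable set $S$ of states, each of which is *terminal*, *random*, *angelic* or *demonic*. A non-terminal state $s$ has $\{0\}$, $\{0,1\}$ or $\mathbb N$ as its set of moves, and the move $m$ leads to a state $s\cdot m$. A random state has at most two moves. They carry positive probabilities $p(s,m)$ that sum to one.

The *program game* has the configurations $\langle P,\eta\rangle$ of the small-step semantics as its states, where $\eta$ is a valuation with finite support. The terminal states are the $\langle{\downarrow},\eta\rangle$. The next instruction determines the kind and the moves of every other state. A deterministic step is a random state with one move, and branches of probability zero are omitted. A program $P$ starts in $s_P=\langle P,\eta_0\rangle$, where $\eta_0$ is zero everywhere.

All components of the program game are computable. When discussing $\mathsf{Prog}_{a,d}$, we restrict $S$ to the configurations of that class.

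**Definition 6 (Histories and Schedulers).** A *history* from $s$ is a finite sequence $h$ of moves that can be executed from $s$. It ends in the state $s\cdot h$ and inherits the kind of that state. Its weight $\Pr(h)>0$ is the product of the probabilities of its random moves.

An *angelic scheduler* $\sigma$ assigns a move to each angelic history. A *demonic scheduler* $\pi$ assigns a move to each demonic history. The tree of histories from $s$ that are consistent with both is denoted by $T_s^{\sigma,\pi}$.

Schedulers are thus deterministic and history-dependent, as in [4]. Every node of $T^{\sigma,\pi}_s$ has at most two children. The *residual* of $\sigma$ after $h$ is the scheduler $g\mapsto\sigma(hg)$ from $s\cdot h$.

We code schedulers by elements of $\mathbb N^{\mathbb N}$, reading an illegal move as $0$. For a player with at most binary choice, codes in $2^{\mathbb N}$ suffice.

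## 4 Expected Outcomes, Termination Probabilities, and Runtimes

**Definition 7 (Expectations and Values).** A *payoff* $f$ assigns a non-negative rational to each terminal state. Put
$$\mathrm E_s^{\sigma,\pi}(f)=\sum_{\substack{h\in T_s^{\sigma,\pi}\\ h\text{ terminal}}}\Pr(h)\,f(s\cdot h),\qquad \mathrm R_s^{\sigma,\pi}=\sum_{\substack{h\in T_s^{\sigma,\pi}\\ h\text{ non-terminal}}}\Pr(h),$$
$$\mathrm{val}_f(s)=\sup_\sigma\,\inf_\pi\ \mathrm E_s^{\sigma,\pi}(f).$$
A variable $v$ stands for the payoff $\langle{\downarrow},\eta\rangle\mapsto\eta(v)$.

The number $\mathrm E^{\sigma,\pi}_s(1)$ is the termination probability, and $\mathrm R^{\sigma,\pi}_s$ is the expected number of steps.

**Definition 8 (Decision Problems).** For programs $P$, variables $v$ and rationals $q$:
$$\begin{aligned}
(P,v,q)\in\mathcal{LEXP}&\iff q<\mathrm{val}_v(s_P),\\
(P,v,q)\in\mathcal{UEXP}&\iff q>\mathrm{val}_v(s_P),\\
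(P,v,q)\in\mathcal{EXP}&\iff q=\mathrm{val}_v(s_P),\\
(P,v,q)\in\mathcal{ENF}&\iff\exists\sigma\,\forall\pi\colon\ \mathrm E^{\sigma,\pi}_{s_P}(v)=q,\\
P\in\mathcal{AST}&\iff\exists\sigma\,\forall\pi\colon\ \mathrm E^{\sigma,\pi}_{s_P}(1)=1,\\
P\in\mathcal{PAST}&\iff\exists\sigma\,\forall\pi\colon\ \mathrm R^{\sigma,\pi}_{s_P}<\infty.
\end{aligned}$$
A subscript $a,d$ restricts a problem to $\mathsf{Prog}_{a,d}$.

In the program game, for $f=v$ or $f=1$, the terms of both series are non-negative and computable from $\sigma$ and $\pi$. Therefore
$$q<\mathrm E_s^{\sigma,\pi}(f)\quad\text{and}\quad q<\mathrm R_s^{\sigma,\pi}\quad\text{are }\Sigma^0_1\text{ relations of }(q,s,\sigma,\pi).\tag{2}$$

We need two further descriptions of the value. The first uses the *Bellman operator* $B_f$ on functions $F\colon S\to[0,\infty]$:
$$(B_fF)(s)=\begin{cases}f(s)&s\text{ terminal},\\ \sum_m p(s,m)F(s\cdot m)&s\text{ random},\\ \sup_mF(s\cdot m)&s\text{ angelic},\\ \inf_mF(s\cdot m)&s\text{ demonic}.\end{cases}$$
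The second replaces finite time horizons, which are too weak against countable demonic choice.

**Definition 9 (Plans).** A *plan* from $s$ is a non-empty prefix-closed set of histories from $s$ with no infinite branch. Each of its inner nodes has exactly one child if it is angelic, and all its children otherwise. The *guarantee* of a plan is the infimum over $\pi$ of $\sum_h\Pr(h)f(s\cdot h)$, where $h$ ranges over the terminal histories of the plan that are consistent with $\pi$.

Least-fixed-point descriptions of values in countable stochastic games are well known [12, 13]. We include a proof because we also need plans.

**Lemma 2.** *In every game, $\mathrm{val}_f$ is the least fixed point of $B_f$, and $\mathrm{val}_f(s)$ is the supremum of the guarantees of the plans from $s$.*

**Proof.** Let $L$ be the least fixed point and let $w(s)$ be the supremum. We show $L\le w\le\mathrm{val}_f\le L$.

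For terminal $s$ we have $w(s)=f(s)$. For non-terminal $s$, fix $N\in\mathbb N$ and $\varepsilon>0$. For each move $m$, choose a plan from $s\cdot m$ with guarantee at least $\min\{w(s\cdot m),N\}-\varepsilon$. Attach all these plans to a new root, or any one of them if $s$ is angelic. The result has no infinite branch, so it is a plan. Letting $N\to\infty$ and $\varepsilon\to0$ gives $B_fw\le w$. Hence $L\le w$.

Every plan extends to a scheduler, so $w\le\mathrm{val}_f$.

Finally, let $L(s)<\infty$ and $\varepsilon>0$. At a demonic history of length $k$ ending in $t$, let $\pi$ choose a move $m$ with $L(t\cdot m)\le L(t)+\varepsilon2^{-k-1}$. Fix any $\sigma$. Let $Z_k$ be the sum of $\Pr(h)L(s\cdot h)$ over those $h\in T_s^{\sigma,\pi}$ that have length $k$ or are terminal and shorter. Then $Z_0=L(s)$, and $B_fL=L$ gives $Z_{k+1}\le Z_k+\varepsilon2^{-k-1}$. The contribution of terminal histories to $Z_k$ tends to $\mathrm E_s^{\sigma,\pi}(f)$. Thus $\mathrm E_s^{\sigma,\pi}(f)\le L(s)+\varepsilon$. ∎

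It follows that
$$q<\mathrm{val}_f(s)\iff\forall F\colon\big(B_fF\le F\Rightarrow q<F(s)\big).\tag{3}$$
If $F$ is coded by its rational lower cuts, the condition in parentheses is arithmetical in $F$, $f$ and the game. So (3) is a $\Pi^1_1$ definition, uniformly in $f$ and the game.

## 5 Hardness of Computing and Enforcing Expected Outcomes

We begin with the three problems about the value.

**Lemma 3.** *Let $a$ be arbitrary. For $d\le2$, the problems $\mathcal{LEXP}_{a,d}$, $\mathcal{UEXP}_{a,d}$ and $\mathcal{EXP}_{a,d}$ lie in $\Sigma^0_1$, $\Sigma^0_2$ and $\Pi^0_2$, respectively. For $d=\omega$, they lie in $\Pi^1_1$, $\Sigma^1_1$ and $\mathrm D(\Pi^1_1)$, respectively.*

**Proof.** Let $r$ range over the rationals. We have
$$q<\mathrm{val}_v(s_P)\iff\exists r>q\ \exists\sigma\ \forall\pi\colon\ r<\mathrm E^{\sigma,\pi}_{s_P}(v).$$
For $d\le2$ this is $\Sigma^0_1$ by (2) and (K). For $d=\omega$ the left-hand side is $\Pi^1_1$ by (3).

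Next, $(P,v,q)\in\mathcal{UEXP}$ iff $(P,v,r)\notin\mathcal{LEXP}$ for some $r<q$. Finally, $\mathcal{EXP}$ is the complement of $\mathcal{LEXP}\cup\mathcal{UEXP}$. The remaining bounds follow. ∎

**Theorem 1.** *For all $a,d\in\{1,2,\omega\}$, the three problems are complete for the classes given in Lemma 3.*

**Proof.** For $d\le2$, hardness holds without any choice. It follows from the halting problem for $\mathcal{LEXP}$, and from [1] for $\mathcal{UEXP}$ and $\mathcal{EXP}$.

Let $d=\omega$. For $A\in\Pi^1_1$, write $n\notin A$ as $\exists g\,\forall k\colon C(n,g{\restriction}k)$. Following [6, 7], let $H^A_n$ be a program in which the demon chooses $g(0),g(1),\dots$ until $C$ fails on a prefix. It terminates under every scheduler if $n\in A$, and diverges under some scheduler otherwise. For $A,A'\in\Pi^1_1$, consider
$$\{H_n^A;\ v:=2\}\ [1/2]\ \{H_n^{A'};\ v:=4\}.$$
This program is computable from $n$, and its value is $[n\in A]+2\,[n\in A']$, where brackets denote indicators. The value equals $1$ iff $n\in A\setminus A'$, which proves hardness of $\mathcal{EXP}$.

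Now take $A'=\emptyset$. The value is above $1/2$ iff $n\in A$, and below $1/2$ iff $n\notin A$. This proves hardness of $\mathcal{LEXP}$ and $\mathcal{UEXP}$. ∎

Angelic choice therefore has no effect on the complexity of values. It does affect the complexity of attaining a prescribed outcome.

**Lemma 4.** *$\mathcal{ENF}_{a,d}\in\Sigma^1_2$ for all $a,d$. If $a=1$ or $d\le2$, then $\mathcal{ENF}_{a,d}\in\Gamma(a,d)$.*

**Proof.** By (2), the relation $\mathrm E^{\sigma,\pi}_{s_P}(v)=q$ is arithmetical. This gives $\Sigma^1_2$ in general and $\Pi^1_1$ for $a=1$.

Let $d\le2$. The relation holds for all $\pi$ iff
$$\big(\forall r<q\ \forall\pi\colon\ r<\mathrm E^{\sigma,\pi}_{s_P}(v)\big)\ \wedge\ \neg\exists\pi\colon\ q<\mathrm E^{\sigma,\pi}_{s_P}(v).$$
By (K) this is $\Pi^0_2$ in $\sigma$. So the problem is in $\Pi^0_2$ for $a=1$, and in $\Sigma^1_1$ for every $a$. ∎

**Theorem 2.** *If $a=1$ or $d\le2$, then $\mathcal{ENF}_{a,d}$ is $\Gamma(a,d)$-complete. If $a\ge2$ and $d=\omega$, then it is $\Sigma^1_2$-complete.*

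**Proof.** By Lemma 4, only hardness remains. We give two reductions.

*First reduction.* Let $a,d$ be arbitrary and $A\in\Gamma(a,d)$. Take the scoring game $G$ of type $(a,d)$ from Lemma 1, and consider the following program scheme.

```
u := empty sequence;
while (true) {
    y := move of Blocker;  x := move of Scorer;
    append (y, x) to u;
    if (G(n, u)) { SCORE }
}
```

Sequences are coded by numbers, and $G$ is evaluated by an ordinary subprogram. We obtain $P_n\in\mathsf{Prog}_{a,d}$ by letting the angel move for Scorer and the demon for Blocker, and by taking `{v := 1; exit} [1/2] {skip}` for `SCORE`.

*Correctness.* For any $\sigma$ and $\pi$, the tree of $P_n$ has exactly one infinite branch, on which every coin selects `skip`. This branch spells out a play. If that play has $k\le\infty$ scoring rounds, then
$$\mathrm E^{\sigma,\pi}_{s_{P_n}}(v)=\mathrm E^{\sigma,\pi}_{s_{P_n}}(1)=1-2^{-k}.$$
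A winning strategy of Scorer gives a $\sigma$ with $k=\infty$ for all $\pi$. A winning strategy of Blocker gives a $\pi$ with $k<\infty$ for all $\sigma$. Hence
$$n\in A\iff(P_n,v,1)\in\mathcal{ENF}\iff P_n\in\mathcal{AST}.\tag{4}$$

*Second reduction.* Let $A\in\Sigma^1_2$. By (N) there is a decidable $C$ with
$$n\in A\iff\exists\alpha\in2^{\mathbb N}\ \forall g\in\mathbb N^{\mathbb N}\ \exists k\colon\ \neg C(n,\alpha{\restriction}k,g{\restriction}k).$$
The angel will supply $\alpha$ and the demon will supply $g$. Since the angel sees the demon's moves, we must prevent $\alpha$ from depending on $g$. We do so by making the angel supply the sequence twice, once in a branch where the demon never moves.

Let $Q_n=\{\mathit{Left}\}\,[1/2]\,\{\mathit{Right}\}$, where $\mathit{Left}$ is

```
while (true) {
    {x := 0} ◇ {x := 1};  v := 1 - x;
    {exit} [3/4] {skip}
}
```

and $\mathit{Right}$ is

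```
w := 4;  failed := 0;  g := empty sequence;  β := empty sequence;
while (true) {
    y := □ℕ;  {x := 0} ◇ {x := 1};
    append y to g;  append x to β;  v := x;
    if (failed = 0 and C(n, β↾k, g↾k) is false for some k ≤ |g|) {
        failed := 1;  v := v + w
    };
    {exit} [3/4] {w := 4·w}
}
```

*Correctness.* Fix $\sigma$ and $\pi$. Let $\alpha$ be the angel's sequence on the infinite branch of $\mathit{Left}$. It depends only on $\sigma$. Let $\beta$ and $g$ be the sequences on the infinite branch of $\mathit{Right}$. Put $\delta=1$ if $C(n,\beta{\restriction}k,g{\restriction}k)$ fails for some $k$, and $\delta=0$ otherwise.

Each of the two loops exits in iteration $i\ge0$ with probability $3\cdot4^{-i-1}$. Define
$$\varphi(\alpha)=\sum_{i\ge0}3\cdot4^{-i-1}\,\alpha(i)\in[0,1].$$
Each weight exceeds the sum of all later weights, so $\varphi$ is injective. In iteration $i$ we have $w=4^{i+1}$. The single addition of $w$ therefore contributes exactly $3$ to the expected outcome of $\mathit{Right}$, regardless of when it occurs. Thus
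$$\mathrm E^{\sigma,\pi}_{s_{Q_n}}(v)=\tfrac12\big(1-\varphi(\alpha)+\varphi(\beta)+3\delta\big).$$
This equals $2$ iff $\delta=1$ and $\beta=\alpha$.

If $n\in A$, the angel enforces the outcome $2$ by playing a witness $\alpha$ in both branches. Conversely, suppose $\sigma$ enforces the outcome $2$. For any $g$, let $\pi$ play $g$. Then $\beta=\alpha$ and $\delta=1$, so $C(n,\alpha{\restriction}k,g{\restriction}k)$ fails for some $k$. As $\alpha$ does not depend on $g$, it witnesses $n\in A$. Hence $n\in A$ iff $(Q_n,v,2)\in\mathcal{ENF}_{2,\omega}$.

*Computability.* Both $P_n$ and $Q_n$ arise by inserting the constant $n$ into a fixed program. ∎

## 6 Hardness of Deciding Almost-Sure Termination

For a fresh variable $v$, and with `exit` eliminated, the map $P\mapsto(P;\,v:=1,\ v,\ 1)$ from [1] reduces $\mathcal{AST}_{a,d}$ to $\mathcal{ENF}_{a,d}$. For $a\ge2$ and $d=\omega$ the resulting upper bound is too weak, and we use a fixed point instead.

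Let $X\subseteq S$. Call a state $s$ *$X$-safe* if $s\in X$ and, in case $s$ is random or demonic, all its successors lie in $X$. Modify the program game by turning every state that is not $X$-safe into a terminal state with payoff $0$. Give all other terminal states payoff $1$. Let $\mathrm{val}_X$ be the value of this game, and put
$$\Psi(X)=\{s\mid\mathrm{val}_X(s)>1/2\}.$$
The Bellman operator of the modified game grows with $X$, so $\Psi$ is monotone by Lemma 2. The modified game is arithmetical in $X$, so $\Psi$ is $\Pi^1_1$ by (3).

Repeatedly discarding states of insufficient value is a known technique for finite [14] and countable [15] stochastic games. We use the following form of it.

**Lemma 5.** *The set $W=\{s\mid\exists\sigma\,\forall\pi\colon\mathrm E_s^{\sigma,\pi}(1)=1\}$ equals $\nu\Psi$.*

**Proof.** We first show $W\subseteq\Psi(W)$. Let $\sigma$ witness $s\in W$, and let $h$ be consistent with $\sigma$. Then the residual of $\sigma$ witnesses $s\cdot h\in W$. Otherwise the demon could follow $h$, which has positive weight, and then cause divergence with positive probability. So every state reachable under $\sigma$ lies in $W$, and consequently all these states are $W$-safe. Hence $\mathrm{val}_W(s)=1$.

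Now let $X\subseteq\Psi(X)$. We show $X\subseteq W$. Every state of $X$ has positive $\mathrm{val}_X$ and is therefore $X$-safe.

By Lemma 2, each $s\in X$ has a plan in the modified game with guarantee above $1/2$. This plan can leave $X$ only by an angelic move, and such a move ends in a leaf of payoff $0$. Delete these leaves. What remains is a plan $D_s$ in the original game. It stays within $X$ and guarantees termination with probability above $1/2$. In particular, its root is not a leaf unless $s$ is terminal.

Starting from $s\in X$, the angel follows $D_s$ to a leaf. If that leaf ends in a non-terminal state $t$, the angel continues with $D_t$, and so on.

Fix $\pi$. The part of each plan that is consistent with $\pi$ is at most binary and has no infinite branch, so it is finite. Each plan is therefore completed after finitely many steps, and it ends in termination with conditional probability above $1/2$. The probability of surviving $k$ plans is at most $2^{-k}$. Hence $s\in W$. ∎

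**Lemma 6.** *$\mathcal{AST}_{a,d}\in\Gamma(a,d)$ for all $a,d$.*

**Proof.** If $a=1$ or $d\le2$, use the reduction to $\mathcal{ENF}$ and Lemma 4. Otherwise, Lemma 5 shows that $P\mapsto s_P$ reduces the problem to $\nu\Psi$, which lies in $\mathrm{coIND}$. ∎

**Theorem 3.** *For all $a,d\in\{1,2,\omega\}$, the problem $\mathcal{AST}_{a,d}$ is $\Gamma(a,d)$-complete.*

**Proof.** Membership is Lemma 6. Hardness is (4), which was proved for all $a$ and $d$. ∎

**Corollary 1.**

1. *For $a\ge2$, the hardness in Theorem 3 holds even among programs with $\mathrm{val}_1(s_P)=1$.*
2. *Some program in $\mathcal{AST}_{2,1}$ does not terminate almost surely under any hyperarithmetical scheduler.*

**Proof.** (1) Let $D$ be the following program. The angel counts up to some $k$ by binary choices. Then $k$ fair coins are tossed, and the program diverges iff all show tails. The termination probability is $1-2^{-k}$, or $0$ if the angel counts forever. Hence $\{P_n\}\,\Diamond\,\{D\}$ has termination value $1$, and it lies in $\mathcal{AST}$ iff $P_n$ does.

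(2) By a theorem of Kleene [11], some decidable tree over $\mathbb N$ has an infinite branch but no hyperarithmetical one. Use membership in this tree as the predicate $C$ in the game of type $(2,1)$, and form $P_n$. This program lies in $\mathcal{AST}$, and every scheduler witnessing this computes an infinite branch. ∎

## 7 Hardness of Deciding Positive Almost-Sure Termination

Schedulers for $\mathcal{PAST}$ cannot be combined as freely as in Lemma 5, because infinitely many finite expected runtimes may have an infinite weighted sum. We deal with this by bounding the runtime that is spent away from a single history.

For $h\in T_s^{\sigma,\pi}$, let $\mathrm R_s^{\sigma,\pi}[h]$ be the sum of $\Pr(g)$ over the non-terminal $g\in T_s^{\sigma,\pi}$ that do **not** have $h$ as a prefix. Say that $h$ *avoids* $X\subseteq S$ if no non-empty prefix of $h$, including $h$ itself, ends in $X$. Define a monotone operator $\Theta$ by
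$$s\in\Theta(X)\iff\exists K\in\mathbb N\ \exists\sigma\ \forall\pi\ \forall h\in T_s^{\sigma,\pi}\colon\ \big(h\text{ avoids }X\Rightarrow\mathrm R_s^{\sigma,\pi}[h]\le K\big).$$

The closest earlier idea is the proof rule of [4], which combines ordinal ranks with runtime bounds. That rule concerns demonic programs and is sound for a normal form. The next lemma holds for all programs and both players.

**Lemma 7.** *The set $W'=\{s\mid\exists\sigma\,\forall\pi\colon\mathrm R_s^{\sigma,\pi}<\infty\}$ equals $\mu\Theta$.*

**Proof.** *The inclusion $W'\subseteq\mu\Theta$.* Put $X=\mu\Theta$. Let $s\notin X$, and let $\sigma$ be any scheduler from $s$. We construct histories $g_0,g_1,\dots$ that are consistent with $\sigma$ and end outside $X$. Let $g_0$ be empty.

Given $g_i$, we have $s\cdot g_i\notin\Theta(X)$. Apply this to the residual $\sigma_i$ of $\sigma$ after $g_i$ and to an integer $K\ge1/\Pr(g_i)$. We obtain $\pi_i$ and a history $h_i\in T^{\sigma_i,\pi_i}_{s\cdot g_i}$ that avoids $X$ and satisfies
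$$\mathrm R^{\sigma_i,\pi_i}_{s\cdot g_i}[h_i]>1/\Pr(g_i).$$
The left-hand side vanishes for the empty history, so $h_i$ is non-empty. Hence $g_{i+1}=g_ih_i$ is longer than $g_i$ and ends outside $X$.

Let $\pi$ follow $\pi_i$ on the histories that extend $g_i$ but not $g_{i+1}$. These sets of histories are pairwise disjoint, and every $g_i$ is consistent with $\pi$. Each set contributes more than $1$ to $\mathrm R_s^{\sigma,\pi}$. So $\mathrm R_s^{\sigma,\pi}=\infty$, and $s\notin W'$.

*The inclusion $\mu\Theta\subseteq W'$.* By (1) it suffices to show $\Theta(W')\subseteq W'$. Put
$$V(t)=\inf_\tau\,\sup_\pi\ \mathrm R_t^{\tau,\pi}.$$
If $V(t)<\infty$, then $t\in W'$. For each $t\in W'$ fix an angelic scheduler $\tau_t$ such that, for all $\pi$,
$$\mathrm R_t^{\tau_t,\pi}<\infty\quad\text{and}\quad\mathrm R_t^{\tau_t,\pi}\le2V(t).$$
Such a scheduler exists. This is trivial for terminal $t$. Otherwise $V(t)\ge1$. If $V(t)$ is finite, we use the definition of the infimum. If it is infinite, any witness of $t\in W'$ will do.

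Let $K$ and $\sigma$ witness $s\in\Theta(W')$. Let $\sigma'$ follow $\sigma$ until some move first leads to a state $t\in W'$, and follow $\tau_t$ from then on. Suppose that $\mathrm R_s^{\sigma',\pi}=\infty$ for some $\pi$. Write $T=T_s^{\sigma',\pi}$. For $h\in T$, let $\rho(h)$ be the total weight of the non-terminal histories in $T$ that have $h$ as a prefix.

The root has infinite $\rho$. Since $T$ is at most binary, every node with infinite $\rho$ has a child with infinite $\rho$. So $T$ has an infinite branch $h_0,h_1,\dots$ with $\rho(h_k)=\infty$ for all $k$. Every $h_k$ avoids $W'$, because $\rho$ is finite wherever $\sigma'$ switches to some $\tau_t$. The branch is therefore consistent with $\sigma$.

Let $U_k$ be the set of siblings in $T$ of $h_1,\dots,h_k$. They are the other outcomes of coin tosses on the branch, so they are also consistent with $\sigma$. Against $\sigma$, the demon can follow $h_k$ and choose its behavior below each $u\in U_k$ independently. Below $u$, the supremum of the expected runtimes it can obtain is at least $V(s\cdot u)$. Since $h_k$ avoids $W'$, the choice of $K$ gives
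$$\sum_{i<k}\Pr(h_i)+\sum_{u\in U_k}\Pr(u)\,V(s\cdot u)\le K\qquad\text{for all }k.\tag{5}$$

In particular, each $V(s\cdot u)$ is finite, so $s\cdot u\in W'$. Thus $\sigma'$ switches exactly at $u$, and $\rho(u)\le2\Pr(u)V(s\cdot u)$. Every history in $T$ either lies on the branch or extends exactly one such $u$. By (5) we get $\mathrm R_s^{\sigma',\pi}\le2K$, a contradiction. Hence $\sigma'$ witnesses $s\in W'$. ∎

**Lemma 8.** *For all $a,d$, the complement of $\mathcal{PAST}_{a,d}$ lies in $\Gamma(d,a)$.*

**Proof.** For $d=1$, the defining condition is $\exists K\,\exists\sigma\colon\mathrm R^\sigma_{s_P}\le K$. By (2) this is $\Sigma^1_1$. By (K) it is $\Sigma^0_2$ if $a\le2$.

Let $d\ge2$. As in (2), the relation $\mathrm R_s^{\sigma,\pi}[h]\le K$ is $\Pi^0_1$. By (K), the part of the definition of $\Theta$ that starts with $\forall\pi$ is $\Pi^0_1$ in $(s,K,\sigma,X)$. So $\Theta$ is $\Sigma^1_1$, and Lemma 7 gives $\mathcal{PAST}_{a,d}\in\mathrm{IND}$.

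If moreover $a\le2$, then $\sigma$ ranges over $2^{\mathbb N}$, and (K) shows that $\Theta$ is $\Sigma^0_2$. Then $\mu\Theta\in\Pi^1_1$ by (1). ∎

**Theorem 4.** *For all $a,d\in\{1,2,\omega\}$, the complement of $\mathcal{PAST}_{a,d}$ is $\Gamma(d,a)$-complete.*

**Proof.** By Lemma 8, only hardness remains. Let $A\in\Gamma(d,a)$, and take the scoring game of type $(d,a)$ from Lemma 1. We reuse the program scheme from the proof of Theorem 2, but now the demon moves for Scorer and the angel for Blocker. As in [2, 4], we offset small probabilities by long delays:

* Start the program with `w := 1`.
* Take `z := w; while (z > 0) {z := z - 1}` for `SCORE`.
* Insert `{exit} [1/2] {w := 2·w}` at the start of every other loop body, including the loops that update $u$ and evaluate $G$.

Here $w$ and $z$ are fresh variables. Call the result $P'_n$. It lies in $\mathsf{Prog}_{a,d}$.

*Correctness.* Any $\sigma$ and $\pi$ again determine a single infinite branch, and hence a play. After $t$ coin tosses, this branch has weight $2^{-t}$, and $w=2^t$.

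Outside `SCORE`, the number of steps before the first toss and between consecutive tosses is bounded by a constant. So is the number of steps after a toss selects `exit`. All these steps together contribute $O(\sum_t2^{-t})$ to the expected runtime, which is finite.

An execution of `SCORE` takes between $w$ and $cw$ steps, for a constant $c$. It therefore contributes between $1$ and $c$. So the expected runtime is infinite iff infinitely many rounds score.

If $n\in A$, Scorer's winning strategy gives a $\pi$ with infinite expected runtime against every $\sigma$. If $n\notin A$, Blocker's winning strategy gives a $\sigma$ with finite expected runtime against every $\pi$. Hence $n\in A$ iff $P'_n\notin\mathcal{PAST}$.

*Computability.* The program $P'_n$ arises by inserting $n$ into a fixed program. ∎

Theorems 3 and 4 together give the duality announced in the introduction.

**Corollary 2.** *For all $a,d$, the problem $\mathcal{AST}_{a,d}$ is many-one equivalent to the complement of $\mathcal{PAST}_{d,a}$.*

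**Corollary 3.** *Let $a\ge2$. Then $\mathcal{AST}_{a,\omega}\in\Delta^1_2\setminus(\Sigma^1_1\cup\Pi^1_1)$, and $\mathcal{ENF}_{a,\omega}$ is not many-one reducible to $\mathcal{AST}_{a,\omega}$.*

**Proof.** Both $\mathcal{AST}$ and $\mathcal{PAST}$ are $\Sigma^1_2$ by their definitions. Corollary 2 therefore gives $\mathcal{AST}_{a,\omega}\in\Delta^1_2$. The problem has $\mathcal{AST}_{2,1}$ and $\mathcal{AST}_{1,\omega}$ as special cases. So it is hard for both $\Sigma^1_1$ and $\Pi^1_1$, and lies in neither class. Finally, no $\Sigma^1_2$-complete set is reducible to a $\Delta^1_2$ set. ∎

## 8 Conclusion

We have determined the many-one degrees of six analysis problems in each of nine program classes. The bounds of Kaminski and Katoen for expected outcomes extend to game values under arbitrary angelic choice, provided that demonic choice is at most binary. Their $\Pi^0_2$ bound for almost-sure termination fails as soon as angelic choice or countable demonic choice is admitted. Binary angelic choice makes $\mathcal{AST}$ non-arithmetical for the same reason that binary demonic choice makes $\mathcal{PAST}$ non-arithmetical: the choosing player tries to make an event recur forever.

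All results concern deterministic schedulers that observe the whole history. The $\Sigma^1_2$-hardness proof and the analysis of $\mathcal{PAST}$ use determinism in an essential way. Randomized, fair and partially informed schedulers are not covered and remain to be classified.
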